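# DUALITY FOR $L_1$ ISOTONIC OPTIMIZATION WITH WEIGHTS ON AN INFINITE PARTIALLY ORDERED SET

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ be a set of any cardinality with a partial order $\ll$, and let $\omega$ be a positive real function on $X$. Write $\mathcal F$ for the space of bounded real functions on $X$, and $\mathcal J$ for the cone of those $g\in\mathcal F$ with $g(x)\le g(y)$ for all $x\ll y$. We wish to approximate a given $f\in\mathcal F$ by a member of $\mathcal J$ in the distance
$$\|f-g\|_1=\sum_{x\in X}|f(x)-g(x)|\,\omega(x).$$
A sum of nonnegative terms means the supremum of its finite partial sums. We use the axiom of choice freely.

For finite $X$, Chung [1] characterized the best approximations by two conditions, A and B′, which tie $g$ to a flow. He constructed $g$ and the flow by an algorithm which stops when the values of $f$ and $\omega$ are commensurable. He also required the functions to be bounded and $\omega$ to be bounded away from zero. These requirements are automatic on a finite set, and they suggest a question: does the duality survive when $X$ is infinite?

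Equality of optimal values is of little use here. On the positive integers with $\omega\equiv1$, the function $f(n)=(-1)^n$ is at infinite distance from every isotonic function. Chung's two conditions, however, concern one point or one pair at a time, and so they keep their meaning. The primal problem can be kept as well, by comparing gains with losses as is done for infinite matchings in [2]. Write $u_\pm=\max(\pm u,0)$. Our problem is:

(P): Given $f\in\mathcal F$, find $g\in\mathcal J$ such that, for every $g'\in\mathcal J$, the function $\Delta=|f-g'|-|f-g|$ satisfies
$$\sum_{x\in X}\Delta_-(x)\,\omega(x)\le\sum_{x\in X}\Delta_+(x)\,\omega(x).$$

If some member of $\mathcal J$ is at finite distance from $f$, a solution of (P) is a best approximation in the usual sense.

Isotonic approximation of integrable functions is classical; see, for example, [3]. Without integrability, the closest results belong to infinite graph theory and correspond to a function $f$ with two values. For commensurable weights, this case amounts to Aharoni's extension of König's theorem [4]. For real weights and countable $X$, it is covered by the max-flow min-cut theorem of Aharoni, Berger, Georgakopoulos, Perlstein and Sprüssel [5]. They conjectured that their theorem holds for uncountable networks too, and we know of no earlier proof of this.

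We show that (P) has a solution for every $X$, every positive $\omega$ and every bounded $f$. With flows placed on comparable pairs, this solution meets Chung's conditions to within any positive tolerance. The conditions can be met exactly when $f$ takes finitely many values. Among countable weighted sets, we determine those on which they can be met exactly for all bounded $f$. The main step is a theorem on bipartite networks of arbitrary cardinality with real weights, from which the conjecture of [5] also follows.

## 2. Dual problem

In [1] the flow is defined on the pairs $(x,y)$ in which $y$ is an immediate successor of $x$. This is unsuitable for infinite sets. The rationals have no such pairs. On the positive integers, with $\omega\equiv1$ and $f\equiv0$, the flow $F(n,n+1)=n$ escapes to infinity and would certify the wrong answer $g\equiv-1$.

We therefore define $F$ on all pairs $(x,y)$ with $x\ll y$ and $x\ne y$, and put
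$$F^+(x)=\sum_yF(x,y),\qquad F^-(x)=\sum_zF(z,x).$$
Call $F$ *feasible* if

(D-1): $F\ge0$,

(D-2): $F^+(x)\le\omega(x)$ and $F^-(x)\le\omega(x)$ for all $x\in X$.

We then write $h=F^+-F^-$. For $g\in\mathcal J$ and $\varepsilon\ge0$, consider:

**Condition A$_\varepsilon$:** $h(x)=\omega(x)\operatorname{sgn}(f(x)-g(x))$ whenever $|f(x)-g(x)|>\varepsilon$.

**Condition B$_\varepsilon$:** $g(y)-g(x)\le\varepsilon$ whenever $F(x,y)>0$.

For finite $X$, decomposing a flow into paths shows that our functions $h$ are exactly the feasible functions of [1], and that A$_0$ and B$_0$ correspond to its Conditions A and B′.

LEMMA. *Let $g\in\mathcal J$. If for every $\varepsilon>0$ some feasible $F$ satisfies* A$_\varepsilon$ *and* B$_\varepsilon$, *then $g$ solves* (P).

*Proof.* Let $g'\in\mathcal J$ and $d=g'-g$. Let $K$ be a finite set on which $\Delta<0$. On $K$ the functions $d$ and $f-g$ are nonzero and have the same sign. Take $\varepsilon>0$ smaller than all their absolute values on $K$, and take a corresponding $F$.

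Let $x\in K$ with $d(x)>0$. Then $F^+(x)=\omega(x)$. Suppose that $F(x,y)>0$. Then $h(y)<\omega(y)$, so $f(y)\le g(y)+\varepsilon$. Moreover $d(y)\ge d(x)-\varepsilon>0$ by B$_\varepsilon$. Hence
$$\Delta(y)\ge d(y)-2\varepsilon\ge\Delta_-(x)-3\varepsilon .$$
Multiplying by $F(x,y)$ and summing, we obtain from (D-2)
$$\sum_{x\in K,\ d(x)>0}(\Delta_-(x)-3\varepsilon)\,\omega(x)\le\sum_{d(y)>0}\Delta_+(y)\,\omega(y).$$
The symmetric argument gives the same inequality with $d<0$ on both sides. Add the two, let $\varepsilon\to0$, and take the supremum over $K$. ∎

Call $(X,\omega)$ *locally summable* if, for each $x$, the points comparable with $x$ have finite total weight. When $\omega$ is bounded away from zero, this says that each point is comparable with only finitely many others.

DUALITY THEOREM. *Let $X$ be any partially ordered set and $\omega$ any positive real function on $X$.*

(a) *For each $f\in\mathcal F$ there is $g\in\mathcal J$ such that, for every $\varepsilon>0$, some feasible $F$ satisfies* A$_\varepsilon$ *and* B$_\varepsilon$. *In particular,* (P) *has a solution.*

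(b) *If $f\in\mathcal F$ takes finitely many values, or if $(X,\omega)$ is locally summable, then some $g\in\mathcal J$ and some feasible $F$ satisfy* A$_0$ *and* B$_0$.

(c) *If $X$ is countable and $(X,\omega)$ is not locally summable, then there is $f\in\mathcal F$ for which no $g\in\mathcal J$ and feasible $F$ satisfy* A$_0$ *and* B$_0$.

In contrast with the finite case, not every solution of (P) has a dual partner. Take points $a_0,a_1,\dots$ and $b_1,b_2,\dots$ of weight 1, with $a_0\ll b_n$ and $a_n\ll b_n$ for $n\ge1$. Let $f=1$ at the $a_n$ and $f=0$ at the $b_n$. Then $g\equiv0$ solves (P): a gain at $a_n$, $n\ge1$, is paid for at $b_n$, and a gain at $a_0$ causes an infinite loss. But A$_\varepsilon$ cannot hold for $\varepsilon<1$, since each $a_n$ would fill $b_n$ and leave no room for $a_0$.

The theorem will be proved at the end of Section 4.

## 3. Infinite networks

A *network* $\Gamma$ is a bipartite graph of any cardinality with a real weight $w(v)\ge0$ at each node. The nodes of its two classes are called *sources* and *sinks*. A *flow* is a nonnegative function $F$ on the edges such that
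$$F(v):=\sum_{e\ni v}F(e)\le w(v)$$
at each node. It *saturates* $v$ if equality holds. We write $\Gamma-F$ for the same graph with the weights $w(v)-F(v)$, and $N(S)$ for the set of neighbors of a set $S$ of sources.

A *wave* is a pair $(S,F)$, where $S$ is a set of sources and $F$ is a flow which uses only edges at $S$ and saturates $N(S)$. Its *deficit* is $\sum_{a\in S}(w(a)-F(a))$. A wave of positive deficit is a *hindrance*, and a network is *hindered* if it has one.

NETWORK THEOREM. *Every unhindered network has a flow saturating all sources. Consequently, every network has a wave $(S,F)$ and a flow which avoids $S\cup N(S)$ and saturates all sources outside $S$.*

The terminology and the plan of the proof come from earlier work. Propositions 1 to 3 follow the approach of [5] to the countable case. Propositions 4 and 5 adapt to real weights the ladders and stationary sets of [6], [4] and [7]. The induction on the number of unsaturated sources is that of [7], and its singular step is a form of Shelah's compactness argument [8]. We give all the proofs.

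An *alternating path* for $F$ is a finite path without repeated nodes which starts at a source, passes from sources to sinks along any edges, and passes from sinks to sources along edges with $F>0$. To *augment* along such a path ending at a sink is to add an amount on its forward edges and subtract it on its backward edges. This changes $F(v)$ only at the two ends.

REMARK 1. An unhindered network stays unhindered when weights of sources are lowered or weights of sinks are raised. Indeed, a hindrance of the new network, scaled down at each sink, is a hindrance of the old one.

REMARK 2. Let $(S_i,F_i)$ be a well-ordered family in which each flow $F_i$ uses only edges at the set $S_i$ of sources. Put $S=\bigcup S_i$. We *merge* the family by giving the edges at each $b\in N(S)$ their values in the first $F_i$ with $b\in N(S_i)$. The positive values at a source $a$ then all come from the first $F_i$ with $a\in S_i$, so the result is a flow. Merging waves gives a wave, which is a hindrance if the first one is. In particular, there is a wave whose set of sources contains that of every other wave. We call it a *largest wave*.

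REMARK 3. A set of nodes is *closed* under a flow if no edge with positive flow has exactly one end in it. Unions and complements of closed sets are closed. A flow is positive on only countably many edges at each node. Hence, for infinite $\lambda$, the closure of at most $\lambda$ nodes under at most $\lambda$ flows has at most $\lambda$ nodes.

REMARK 4. Let $D\ge0$ be a function on the edges with a finite sum at each node. The functions $D'$ with $0\le D'\le D$ form a compact set in the product topology. The sum of $D'$ over any set of edges at one node is continuous on this set.

PROPOSITION 1. *Let $\Gamma$ be unhindered, and let $\Gamma'$ arise by lowering weights of sinks by a finite total $\delta$. Then every wave of $\Gamma'$ has deficit at most $\delta$.*

*Proof.* Suppose that $(S,F)$ has a larger deficit, and regard $F$ as a flow of $\Gamma$. As long as an alternating path joins an unsaturated source in $S$ to an unsaturated sink, augment along it by a positive amount small enough to leave a flow. All these paths lie in $S\cup N(S)$, so the amounts total at most $\delta$.

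Each step changes the values on the edges at any one node by at most twice its amount in total. Thus at a countable limit ordinal the flows converge in $\ell_1$ at every node, and we continue from the limit. Uncountably many positive amounts cannot have a finite sum, so the process stops at a countable ordinal.

The deficit has fallen by at most $\delta$, so some $a\in S$ is still unsaturated. Every sink reached from $a$ by an alternating path is saturated, and every source supplying such a sink is reached too. The reached sources, with the flow on their edges, form a hindrance of $\Gamma$. This is a contradiction. ∎

PROPOSITION 2. *Let $b$ be a sink of $\Gamma$. Suppose that, for arbitrarily small $\varepsilon>0$, the network with $w(b)$ lowered by $\varepsilon$ has a wave $(S,F)$ with $b\in N(S)$. Then $\Gamma$ has such a wave.*

*Proof.* Take such waves for a sequence $\varepsilon_n$ decreasing strictly to 0, and let $S$ be the union of their sets of sources. Merging them with the $n$-th placed first gives a flow $F_n$ with the property

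$(*_n)$: it uses only edges at $S$, saturates $N(S)\setminus\{b\}$, and brings $w(b)-\varepsilon_n$ to $b$.

Starting with $G_1=F_1$, we construct flows $G_n$ with the property $(*_n)$ such that, at every node $v$,
$$\sum_{e\ni v}|G_{n+1}(e)-G_n(e)|\le2(\varepsilon_n-\varepsilon_{n+1}).$$
These converge in $\ell_1$ at each node, and their limit gives the required wave.

Given $G_n$, put $\eta=\varepsilon_n-\varepsilon_{n+1}$ and $D=F_{n+1}-G_n$. Direct each edge towards its source if $D>0$ and towards its sink if $D<0$, and let it carry $|D|$. The net outflow is $\eta$ at $b$ and 0 at the other sinks. The net inflow at a source $a$ is $F_{n+1}(a)-G_n(a)$. We seek $D'$ with $0\le D'\le|D|$ such that:

1) the net outflow of $D'$ is $\eta$ at $b$ and 0 at the other sinks;

2) its net inflow at each source $a$ lies between 0 and $(F_{n+1}(a)-G_n(a))_+$;

3) its sum over the edges at each node is at most $2\eta$.

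By Remark 4 it suffices to meet these requirements at the nodes of a finite set $K$ containing $b$. Identify all nodes outside $K$, delete loops, and combine parallel arcs of the same direction. In the resulting finite digraph, $|D|$ decomposes into cycles and simple paths, the paths leading from nodes of positive net outflow to nodes of positive net inflow. Keep only the paths starting at $b$, whose amounts total $\eta$. Distribute their sum proportionally over the arcs that were combined. This meets 1), 2) and 3) on $K$.

So $D'$ exists, and we take $G_{n+1}=G_n+D'\operatorname{sgn}D$. ∎

PROPOSITION 3. *If $\Gamma$ is unhindered and $a$ is a source, then some flow $G$ using only edges at $a$ saturates $a$ and leaves $\Gamma-G$ unhindered.*

*Proof.* Order pointwise the flows $G$ on the edges at $a$ for which $\Gamma-G$ is unhindered. Let $G$ be the supremum of a nonempty chain. By Remark 1 and Proposition 1, every wave of $\Gamma-G$ has deficit at most $G(a)-G'(a)$ for each $G'$ in the chain. Hence $\Gamma-G$ is unhindered. By Zorn's lemma there is a maximal $G$.

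Let $\Gamma'=\Gamma-G$, with weights $w'$, and suppose that $w'(a)>0$. Let $b$ be a neighbor of $a$ with $w'(b)>0$. By maximality and Remark 1, lowering $w'(b)$ by any small $\varepsilon>0$ creates a hindrance. One of its sources is adjacent to $b$, since otherwise it would be a hindrance of $\Gamma'$. So Proposition 2 applies to $b$.

It follows that a largest wave $(S,F)$ of $\Gamma'$ saturates every neighbor of $a$. Hence $a\in S$, and $F(a)=w'(a)$ because $\Gamma'$ is unhindered. Let $F_a$ be the part of $F$ on the edges at $a$.

If $\Gamma'-F_a$ had a hindrance, we could merge it, placed first, with the wave $(S,F-F_a)$ and then add $F_a$. This would give a hindrance of $\Gamma'$. Therefore $\Gamma'-F_a$ is unhindered, and $G+F_a$ contradicts maximality. ∎

When Proposition 3 is applied repeatedly, hindrances can appear at limit stages. The next proposition will show that they cannot appear too often.

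Let $\kappa$ be a regular uncountable cardinal. A subset of $\kappa$ is *stationary* if it meets every closed unbounded subset. By a *$\kappa$-chain* we mean an increasing sequence $(Z_\alpha)_{\alpha<\kappa}$ of sets of size less than $\kappa$, with $Z_\alpha=\bigcup_{\beta<\alpha}Z_\beta$ at limit ordinals. We use Fodor's lemma in the following form: if $v_\alpha\in Z_\alpha$ for all $\alpha$ in a stationary set, then $v_\alpha$ is constant on a stationary subset.

PROPOSITION 4. *Let $F$ be a flow of $\Gamma$, let $(D_\alpha)$ be a $\kappa$-chain of sets of sinks, and let $\Sigma\subseteq\kappa$ be stationary. Let $a_\alpha$, $\alpha\in\Sigma$, be distinct unsaturated sources. If every unsaturated sink reached by an alternating path from $a_\alpha$ lies in $D_\alpha$, then $\Gamma$ is hindered.*

*Proof.* We construct a $\kappa$-chain of sets $Z_\alpha\supseteq D_\alpha$ closed under $F$, beginning with the closure of $D_0$. Suppose that $Z_\alpha$ is given. If $\alpha\in\Sigma$ and $a_\alpha\notin Z_\alpha$, define:

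- $R_\alpha$, the set of nodes reached from $a_\alpha$ by alternating paths avoiding $Z_\alpha$;
- $B_\alpha$, the set of sinks in $Z_\alpha$ adjacent to a source in $R_\alpha$;
- for each $b\in B_\alpha$, an alternating path $P_{\alpha,b}$ from $a_\alpha$ to $b$ whose other nodes lie in $R_\alpha$.

Let $Z_{\alpha+1}$ be the closure of $Z_\alpha\cup D_{\alpha+1}$ together with the nodes of these paths, if any. Paths with different indices $\alpha$ then have no source, and hence no edge, in common. Every sink in $R_\alpha$ is saturated, since it lies outside $D_\alpha$. The sources supplying it lie in $R_\alpha$, since $Z_\alpha$ is closed.

The $a_\alpha$ are distinct, so by Fodor's lemma the set $\Sigma_0=\{\alpha\in\Sigma: a_\alpha\notin Z_\alpha\}$ is stationary. Call a sink *popular* if it lies in $B_\alpha$ for stationarily many $\alpha\in\Sigma_0$. Let $\Sigma_1$ consist of those $\alpha\in\Sigma_0$ for which all members of $B_\alpha$ are popular. By Fodor's lemma again, $\Sigma_0\setminus\Sigma_1$ is not stationary. Thus $\Sigma_1$ is stationary, and each popular sink lies in $B_\alpha$ for $\kappa$ many $\alpha\in\Sigma_1$.

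Let $S$ be the set of sources in $\bigcup_{\alpha\in\Sigma_1}R_\alpha$, and let $F'$ be the part of $F$ on the edges at $S$. Every sink in $N(S)$ is popular or saturated by $F'$.

Fix $\alpha_0\in\Sigma_1$. There are at most $\kappa$ popular sinks. A recursion of length at most $\kappa$ therefore assigns to them pairwise disjoint sets $\Sigma_b\subseteq\Sigma_1\setminus\{\alpha_0\}$ of size $\aleph_1$, with $b\in B_\alpha$ for $\alpha\in\Sigma_b$.

Each path $P_{\alpha,b}$ can carry some positive amount without overloading $a_\alpha$ or making an edge negative. Uncountably many positive numbers have an infinite sum. Hence we can choose admissible nonnegative amounts on the paths $P_{\alpha,b}$, $\alpha\in\Sigma_b$, whose sum is exactly $w(b)-F'(b)$.

Augment along all these paths at once. The resulting flow uses only edges at $S$, saturates $N(S)$, and leaves $a_{\alpha_0}$ unsaturated. It gives a hindrance. ∎

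For an infinite cardinal $\kappa$, consider the statement

$\mathrm C(\kappa)$: If an unhindered network has a flow $L$ leaving at most $\kappa$ sources unsaturated, then it has a flow saturating all sources.

REMARK 5. To obtain this conclusion it suffices to find a flow $H$ and a set $Z$ of nodes with three properties: $Z$ contains the sources left unsaturated by $L$, it is closed under $L$ and $H$, and all its sources are saturated by $H$. One then uses $H$ inside $Z$ and $L$ outside.

PROPOSITION 5. *Let $\kappa$ be regular and uncountable, and assume $\mathrm C(\lambda)$ for all infinite $\lambda<\kappa$. Then:*

(i) *$\mathrm C(\kappa)$ holds;*

(ii) *in an unhindered network $\Gamma$, any set of fewer than $\kappa$ sources is saturated by a flow $H$ for which $\Gamma-H$ is unhindered.*

*Proof.* Let $\Gamma$ be unhindered. In (i), list the sources left unsaturated by $L$ as $s_\alpha$, $\alpha<\kappa$, with repetitions allowed. In (ii), list the given set in this way and put $L=0$. If the set is empty there is nothing to prove.

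We define decreasing weights $w_\alpha$, giving networks $\Gamma_\alpha$, and a $\kappa$-chain of sets $Y_\alpha$ of nodes. Start with $w_0=w$ and $Y_0=\{s_0\}$. At limit ordinals take infima and unions. Call $\alpha$ *good* if $\Gamma_\alpha$ is unhindered.

1) If $\alpha$ is not good, choose a hindrance $(S_\alpha,F_\alpha)$ of $\Gamma_\alpha$ and an unsaturated source $a_\alpha\in S_\alpha$. Put $w_{\alpha+1}(a_\alpha)=0$, and $w_{\alpha+1}(v)=w_\alpha(v)-F_\alpha(v)$ at the other nodes.

2) If $\alpha$ is good, put $S_\alpha=\emptyset$ and $F_\alpha=0$. For each source $a\in Y_\alpha$, choose a flow $G_{\alpha,a}$ by applying Proposition 3 to $\Gamma_\alpha$. *Discard* every sink entered by one of these flows, that is, put $w_{\alpha+1}=0$ there. Leave the other weights unchanged. Fewer than $\kappa$ sinks are discarded.

Note that $w_{\gamma+1}=0$ on $N(S_\gamma)$. If $\beta>\gamma$ is good, then also $w_\beta=0$ on $S_\gamma$, for a source in $S_\gamma$ of positive weight would by itself give a hindrance. Consequently
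$$w_\beta(v)\in\{0,w(v)\}\quad\text{for every node } v \text{ and every good }\beta. \tag{1}$$

*Claim.* Let $\alpha<\beta$ be good and let $a\in Y_\alpha$ be a source. Then $\Gamma_\alpha$ has a flow $H_{\alpha,\beta,a}$ which saturates $a$ and all sources with $w_\beta=0$, and which enters only sinks with $w_\beta=0$.

To see this, put $G=G_{\alpha,a}$ and $T=\bigcup_{\alpha\le\gamma<\beta}S_\gamma$. In $\Gamma_\alpha-G$, give weight 0 to all sources outside $T$. By Remark 1, the resulting network $\Gamma^*$ is unhindered.

The flow $\sum_{\alpha\le\gamma<\beta}F_\gamma$ saturates, in $\Gamma_\alpha$, all sources of $T$ other than the $a_\gamma$. Delete its values at $a$ and at the countably many sinks entered by $G$. We get a flow of $\Gamma^*$ with at most $|\beta|+\aleph_0<\kappa$ unsaturated sources. By hypothesis, some flow saturates all sources of $\Gamma^*$, and it enters only $N(T)$. Adding $G$ proves the Claim, because $w_\beta=w_\alpha$ at the sources outside $T$.

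We can now complete the recursion. At each good stage $\beta$, fix the flows $H_{\alpha,\beta,a}$ of the Claim. At every stage $\beta$, let $Y_{\beta+1}$ be the closure of $Y_\beta\cup\{s_\beta\}$ under $L$ and all such flows fixed so far. It has fewer than $\kappa$ nodes by Remark 3.

Next we show that the stages which are not good form a nonstationary set. The sum $F=\sum_{\alpha<\kappa}F_\alpha$ is a flow of $\Gamma$, and the $a_\alpha$ are distinct sources which it leaves unsaturated. By induction along an alternating path from $a_\alpha$, each source on the path lies in some $S_\gamma$ with $\gamma\le\alpha$, and each sink on it has $w_{\alpha+1}=0$. Such a sink is saturated by $F$ unless it belongs to the set $D_\alpha$ of sinks discarded before stage $\alpha$. The $D_\alpha$ form a $\kappa$-chain. Since $\Gamma$ is unhindered, Proposition 4 gives the assertion.

Let $(\gamma_\xi)_{\xi<\kappa}$ enumerate increasingly a closed unbounded set of good stages, with $\gamma_0=0$. Well-order the sources of $Y=\bigcup Y_\alpha$ in type at most $\kappa$. Let $c_\xi$ be the first source in $Y_{\gamma_\xi}$ which has not been chosen before, or $s_0$ if there is none. Every source in $Y$ is eventually chosen, since it has fewer than $\kappa$ predecessors. Put
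$$H_\xi=H_{\gamma_\xi,\gamma_{\xi+1},c_\xi}.$$
A sink entered by $H_\xi$ has $w_{\gamma_\xi}>0=w_{\gamma_{\xi+1}}$. Hence no sink is entered by two of these flows.

For $\eta\le\kappa$, define a flow $H^\eta$ as follows. The edges at each source take their values from the first $H_\xi$, $\xi<\eta$, which saturates that source in $\Gamma$. If there is no such $\xi$, they take the value 0.

Suppose that $\eta<\kappa$ and that $a$ is a source with $w(a)>0=w_{\gamma_\eta}(a)$. By (1) and continuity, the least $\zeta$ with $w_{\gamma_\zeta}(a)=0$ is a successor $\xi+1$, and $H_\xi$ saturates $a$ in $\Gamma$. Thus $H^\eta$ saturates all sources with $w_{\gamma_\eta}=0$. Together with (1) and the Claim, this also shows that $H^\eta$ saturates $c_\xi$ whenever $\xi<\eta\le\kappa$.

The set $Y$ is closed under $L$ and all the $H_\xi$, and hence under $H^\kappa$. Remark 5 now gives (i).

For (ii), regularity gives an $\eta<\kappa$ before which all the given sources have been chosen. The weights of $\Gamma-H^\eta$ are at most $w_{\gamma_\eta}$ at the sources and at least $w_{\gamma_\eta}$ at the sinks. By Remark 1, this network is unhindered. ∎

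*Proof of the Network Theorem.* We prove $\mathrm C(\kappa)$ by induction on $\kappa$. The regular uncountable case is Proposition 5.

Let $\kappa=\aleph_0$, and let $Z_0$ be the set of sources left unsaturated by $L$, which we may assume nonempty. At step $n\ge1$, choose a source in $Z_{n-1}$. Apply Proposition 3 to it in $\Gamma-G_1-\dots-G_{n-1}$, obtaining $G_n$. Let $Z_n$ be the closure of $Z_{n-1}$ under $L,G_1,\dots,G_n$. These sets are countable, so the choices can be arranged to include every source of $Z=\bigcup Z_n$. Apply Remark 5 with $H=\sum G_n$.

Let $\kappa$ be singular, of cofinality $\theta<\kappa$. Cover the sources left unsaturated by $L$ with sets $Z_i^0$, $i<\theta$, each of size less than $\kappa$, and put $H_i^0=0$.

Suppose that sets $Z_i^n$ of size less than $\kappa$ and flows $H_i^n$ with $\Gamma-H_i^n$ unhindered are given. Apply Proposition 5(ii) to $\Gamma-H_i^n$, with a regular uncountable cardinal between $|Z_i^n|$ and $\kappa$. This gives a flow $H_i^{n+1}\ge H_i^n$ which saturates the sources in $Z_i^n$ and leaves $\Gamma-H_i^{n+1}$ unhindered. Let $Z_i^{n+1}$ be the closure of $Z_i^n$ under $L$ and all $H_j^{n+1}$, $j<\theta$. Its size is still less than $\kappa$.

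Put $Z_i=\bigcup_nZ_i^n$ and $H_i=\sup_nH_i^n$. Then $H_i$ is a flow saturating the sources in $Z_i$, and every $Z_i$ is closed under $L$ and every $H_j$. Use $H_i$ on $Z_i\setminus\bigcup_{j<i}Z_j$, and use $L$ outside $\bigcup Z_i$. This flow saturates all sources.

The first assertion of the theorem follows by taking $L=0$ and $\kappa$ large enough. For the second, take a largest wave $(S,F)$ and delete $S\cup N(S)$. A wave of the remaining network with a nonempty set of sources could be added to $(S,F)$ and would enlarge $S$. So the remaining network is unhindered, and the first assertion applies to it. ∎

Before returning to (P), we deduce the conjecture of [5]. As in that paper, the total flow through a node may be infinite.

COROLLARY. *Consider a loopless digraph of any cardinality, with real capacities $c\ge0$ on its arcs. Let $s,t$ be distinct nodes such that no arc enters $s$ or leaves $t$. Then there are a function $\varphi$ with $0\le\varphi\le c$, whose inflow equals its outflow at every other node, and a set $W$ containing $s$ but not $t$, such that $\varphi=c$ on the arcs leaving $W$ and $\varphi=0$ on the arcs entering $W$.*

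*Proof.* Saturate the arcs from $s$ to $t$ and set them aside. Introduce a source $e^+$ for each arc $e$ not ending at $t$, and a sink $e^-$ for each arc $e$ not starting at $s$, both of weight $c(e)$. Join $e^+$ to $e^-$ when both exist. Join $e^+$ to $k^-$ when the head of $e$ is the tail of $k$.

Take $S$ from the Network Theorem, and let $F$ be the sum of its two flows. Let $W$ consist of $s$ and the heads of the arcs $e$ with $e^+\in S$. For consecutive arcs put $\psi(e,k)=F(e^+k^-)$, and let
$$i(e)=\sum_k\psi(k,e),\qquad o(e)=\sum_k\psi(e,k).$$
Here $i(e)$ is defined only when $e^-$ exists, and $o(e)$ only when $e^+$ exists.

If the tail of $e$ is in $W\setminus\{s\}$, then $e^-$ lies in $N(S)$ and is saturated. If its head is outside $W\cup\{t\}$, then $e^+$ lies outside $S$ and is saturated. We obtain, wherever the terms are defined:

1) $i(e)\ge o(e)$ if both ends of $e$ are in $W$;

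2) $i(e)\le o(e)$ if neither end is in $W$;

3) $i(e)$ and $o(e)$ equal $c(e)$ if $e$ leaves $W$;

4) $i(e)=o(e)=0$ if $e$ enters $W$.

For 3), note that no flow joins a source outside $S$ to $N(S)$. For 4), if $e^+\in S$, then it is the only neighbor of $e^-$ in $S$. If $e^+\notin S$, then $e^-$ is its only possible neighbor outside $N(S)$. In both cases $F(e^+e^-)=c(e)$.

By Remark 4 and Zorn's lemma, we may lower $\psi$ to a minimal nonnegative function satisfying 1) to 4). A strict inequality in 1) would allow us to lower some positive $\psi(k,e)$, since $k$ has both ends in $W$ by 4). Likewise, a strict inequality in 2) would allow us to lower some $\psi(e,k)$. Hence $i=o$ wherever both are defined.

Let $\varphi(e)$ be $i(e)$ or $o(e)$, whichever is defined. At a node other than $s$ and $t$, both the inflow and the outflow equal the sum of $\psi$ over the consecutive pairs of arcs meeting there. ∎

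## 4. Dual algorithm

We pass from networks to (P) by splitting $X$ at successive levels of $f$. For finite sets this is the partitioning method of [9] and [10]. In place of a comparison of objective values, which may be infinite, each part carries two flows.

Let $Y\subseteq X$ and $l<r$. Call $(Y,l,r)$ a *block* if there are feasible functions $F_1$ and $F_2$, using only pairs in $Y$, such that

(B-1): $F_1(x,y)>0$ only if $f(x)>r\ge f(y)$, and $F_1^+=\omega$ on $Y\cap\{f>r\}$;

(B-2): $F_2(x,y)>0$ only if $f(x)>l\ge f(y)$, and $F_2^-=\omega$ on $Y\cap\{f\le l\}$.

**Dual Algorithm**

Begin with the single block $(X,l_0,r_0)$, where $l_0<\inf f$ and $r_0>\sup f$. Here $F_1=F_2=0$.

Step 1: Choose a current block $(Y,l,r)$ and a number $t$ with $l<t<r$.

Step 2: Form the network with sources $Y\cap\{f>t\}$, sinks $Y\cap\{f\le t\}$ and weights $\omega$, in which a source $x$ is joined to a sink $y$ when $x\ll y$. Take the set $S$ given by the Network Theorem.

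Step 3: Put
$$Y^+=\{y\in Y: x\ll y\text{ for some }x\in S\},\qquad Y^-=Y\setminus Y^+.$$
Replace the block by $(Y^-,l,t)$ and $(Y^+,t,r)$, and return to Step 1.

REMARK 6. Blocks may be empty, and Step 2 is not a finite computation. If $x\ll y$ lie in different blocks, then the number $r$ of the block of $x$ is at most the number $l$ of the block of $y$.

PROPOSITION 6. *The two triples produced in Step 3 are blocks.*

*Proof.* Any flow of $F_1$ starting in $Y^+$ ends in $Y^+$, so $(Y^+,t,r)$ inherits (B-1). Any flow of $F_2$ ending in $Y^-$ starts in $Y^-$, so $(Y^-,l,t)$ inherits (B-2).

We have $S\subseteq Y^+$, and the sinks in $Y^+$ are exactly those in $N(S)$. Thus the wave of the Network Theorem gives (B-2) for $(Y^+,t,r)$. The other flow of that theorem, restricted to the sources in $Y^-$, gives (B-1) for $(Y^-,l,t)$. ∎

The two flows of a block can be combined by a weighted form of the Cantor–Bernstein argument; for matchings, compare [11].

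PROPOSITION 7. *Every block $(Y,l,r)$ carries a feasible $F$, using only pairs in $Y$, with $h=\omega$ on $Y\cap\{f>r\}$ and $h=-\omega$ on $Y\cap\{f\le l\}$.*

*Proof.* Denote these two sets by $Y_1$ and $Y_2$. For $p:Y_1\to[0,1]$ and $q:Y_2\to[0,1]$, consider the equations
$$p(x)=1-\frac1{\omega(x)}\sum_{y\in Y_2}q(y)F_2(x,y),\qquad q(y)=1-\frac1{\omega(y)}\sum_{x\in Y_1}p(x)F_1(x,y).$$
By (D-2), the right sides take values in $[0,1]$. Each defines an order-reversing map, so their composition preserves order on the complete lattice $[0,1]^{Y_1}$. By the Knaster–Tarski fixed point theorem, the equations have a solution.

Extend $p$ and $q$ by zero, and put
$$F(x,y)=p(x)F_1(x,y)+q(y)F_2(x,y).$$
Then $F^+=\omega$ on $Y_1$, and $F^+\le F_2^+$ elsewhere. Similarly $F^-=\omega$ on $Y_2$, and $F^-\le F_1^-$ elsewhere. Finally, neither $F_1$ nor $F_2$ ends at a point of $Y_1$ or starts at a point of $Y_2$. ∎

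*Proof of the Duality Theorem.* (a) In each round, split every block at the midpoint of $[l,r]$. After $n$ rounds all the intervals have length $\varepsilon_n=2^{-n}(r_0-l_0)$. Let $g(x)$ be the common point of the closed intervals of the blocks containing $x$. Then $g\in\mathcal J$ by Remark 6.

Add the flows of Proposition 7 over the blocks of round $n$. The sum is feasible. It satisfies B$_{\varepsilon_n}$, since it joins only points of one block. If $f(x)>g(x)+\varepsilon_n$, then $f(x)>r$ in the block of $x$. If $f(x)<g(x)-\varepsilon_n$, then $f(x)<l$. So A$_{\varepsilon_n}$ holds too. By the Lemma, $g$ solves (P).

(b) Suppose first that $f$ has the values $v_1<\dots<v_m$. Choose
$$l_0=t_0<v_1<t_1<\dots<v_m<t_m=r_0.$$
Splitting at $t_1,\dots,t_{m-1}$ gives blocks $(Y_i,t_{i-1},t_i)$. Put $g=v_i$ on $Y_i$, and add the flows of Proposition 7. Then $g\in\mathcal J$, and A$_0$ and B$_0$ hold.

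Suppose next that $(X,\omega)$ is locally summable, and take $g$ from (a). Every feasible $F$ satisfies $F(x,y)\le\min(\omega(x),\omega(y))$, and this bound has a finite sum at each point. As in Remark 4, the feasible functions satisfying A$_\varepsilon$ and B$_\varepsilon$ form a compact set. These sets are nonempty for $\varepsilon>0$ and shrink as $\varepsilon$ decreases. Any member of their intersection satisfies A$_0$ and B$_0$.

(c) Reversing the order and changing signs if necessary, we may assume that the set $Y=\{y:x_1\ll y\}$ has infinite weight for some $x_1$. Enumerate $Y$ without repetition as $x_1,x_2,\dots$. Put $f(x_n)=1/n$, and $f=0$ outside $Y$. Suppose that $g$ and $F$ satisfy A$_0$ and B$_0$, and let $t=g(x_1)$.

If $t\le0$, then $F^+(x_1)=\omega(x_1)$, so $F(x_1,y)>0$ for some $y\in Y$. Now $g(y)=t<f(y)$, which forces $h(y)=\omega(y)$ and hence $F^-(y)=0$. This is a contradiction.

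If $t>0$, then the set $K=\{f\ge t\}$ is finite. Every $y\in Y\setminus K$ has $f(y)<t\le g(y)$, and hence $F^-(y)=\omega(y)$. If $F(x,y)>0$ for such a $y$, then $h(x)>-\omega(x)$, so that
$$f(x)\ge g(x)=g(y)\ge t.$$
Thus $Y\setminus K$ receives an infinite total flow, all of it from the finite set $K$. This contradicts (D-2) and completes the proof. ∎
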